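# A Short Proof That Geodesic Augmentation Improves Robustness: A Corrected Guarantee in the Gaussian Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Zhu et al. (2023), which bounds from below the probability that augmentation along a Wasserstein geodesic lowers the robust error of an averaging classifier. The theorem is false as printed, so we prove a corrected version. (1) For the error formula used in the original proof, and for the standard, $\ell_2$-robust and smoothed errors, the triangle inequality and one Gaussian integral give a bound of optimal order in the number of augmented samples. (2) This yields the published probability unchanged, under one explicit condition that is necessary up to an absolute constant. (3) For the $\ell_\infty$-robust error itself, the result extends to means whose coordinates have equal magnitude. For a generic mean, the probability of improvement does not even tend to one.

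## 1 Introduction

Accurate classifiers can be fooled by small perturbations of their inputs (Szegedy et al., 2014), and resisting such perturbations can require far more data than ordinary learning (Schmidt et al., 2018). Zhu et al. (2023) obtain extra data by sampling the Wasserstein geodesic between class distributions. Their Theorem 4.3 asserts that, in a Gaussian model, these samples lower the robust error with an explicit probability that tends to one.

The argument given for it confines two sample means to a ball and a shell, tunes three radii against two conditions on the sample size, and compares angles through a chain of arcsine estimates. This raises a question: *can the two classifiers be compared directly?*

They can. When the cotangents of their angles to the true mean are compared, the pooling weights cancel, and an inequality between four independent variables remains. This has three advantages. (a) There are no radii to choose and no lower threshold on the sample size. (b) The resulting rate is sharp. (c) The same variables show where the published statement fails.

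### 1.1 Related Work

**Additional data for robustness.** The Gaussian model and the averaging classifier come from Schmidt et al. (2018). Carmon et al. (2019) and Deng et al. (2021) show that unlabeled and out-of-domain samples help in this setting. The closest work is Zhu et al. (2023), whose argument is the only one we know for their theorem. We keep their reduction to a comparison of angles, which follows Carmon et al., and their splitting of the pooled mean into independent parts. Our Gaussian integral is a routine Chernoff-type bound for the $F$-distribution.

**Limits of additional data.** The best $\ell_\infty$-robust linear classifier uses the soft-thresholded mean (Bhagoji et al., 2019; Dobriban et al., 2020, Theorem 6.3). Dan et al. (2020) point out that the averaging classifier is therefore inconsistent in general. Our $\ell_\infty$ counterexample applies their observation. Min et al. (2020) find a related effect for the clean loss of adversarially trained models.

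### 1.2 Contributions

Theorem 3.1 is the corrected guarantee, and Appendix A.1 is its entire proof. Corollary 3.2 transfers it to an $\ell_\infty$ setting. We do not prove the printed statement in its full generality, because Propositions 3.3 and 3.4 refute it under both readings of its error. They also locate the parameters for which its bound holds at large sample sizes. No result of the papers cited above is needed in the proofs.

## 2 Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm, $g\sim N(0,1)$, and $Q(x)=P(g>x)$. Fix $\sigma>0$ and $\mu\in\mathbb R^d\setminus\{0\}$ with $d\ge2$. Put $k=d-1$ and $e=\mu/\|\mu\|$, and let $\angle\theta\in[0,\pi]$ be the angle between $\theta$ and $\mu$.

**Gaussian model and geodesic augmentation.** Labels are uniform on $\{-1,1\}$. We observe $n_0$ original samples with $X_i\mid Y_i\sim N(Y_i\mu,\sigma^2I)$ and $n_1$ augmented samples with $\tilde X_i\mid\tilde Y_i\sim N(r\tilde Y_i\mu,\sigma^2I)$, all independent. Here $0<r\le1$. The augmented laws sit at times $t$ and $1-t$ on the geodesic of McCann (1997), where $r=1-2t$. We compare the classifiers $f_\theta(x)=\operatorname{sign}(\theta^\top x)$ given by
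$$
\hat\theta_{n_0}=\frac1{n_0}\sum_iY_iX_i,\qquad
\hat\theta_{n_0,n_1}=\frac{\sum_iY_iX_i+\sum_i\tilde Y_i\tilde X_i}{n_0+n_1}.
$$
The cases $d=1$ and $r=0$ are treated in Appendix A.5.

**Error probabilities.** On a test point, the margin $y\theta^\top x$ has law $N(\mu^\top\theta,\sigma^2\|\theta\|^2)$. The worst $\ell_p$ perturbation of size $\epsilon$ lowers it by $\epsilon\|\theta\|_{p'}$, where $1/p+1/p'=1$. The robust error is therefore
$$
\mathbb{PE}^{p,\epsilon}(f_\theta)=Q\left(\frac{\mu^\top\theta-\epsilon\|\theta\|_{p'}}{\sigma\|\theta\|}\right).\tag{1}
$$
Zhu et al. take $p=\infty$, but their proof works with the upper bound
$$
\overline{\mathbb{PE}}(f_\theta)=Q\left(\frac{\|\mu\|\cos\angle\theta-\epsilon\sqrt d}{\sigma}\right).\tag{2}
$$

**Definition 2.1 (Angular error).** An error $\mathbb{PE}(f_\theta)$ is *angular* if it is a strictly increasing function of $\angle\theta$.

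The error (2), the $\ell_2$-robust error and the standard error are angular. So is the smoothed error, which is the standard error at a larger variance.

## 3 Theoretical analysis

**Problem set-up.** For a given error, augmentation fails on the event
$$
F=\{\mathbb{PE}(f_{\hat\theta_{n_0,n_1}})>\mathbb{PE}(f_{\hat\theta_{n_0}})\}.
$$
Let $X\sim N(0,I_d)$ and $\delta=\sqrt{n_0}(r+n_0)/(\sigma\sqrt{n_1})$, and define
$$
A=\{\delta\le\|X\|\le\log n_1\},\qquad
B=\Big\{\mu^\top X/\|X\|\le\sqrt{\|\mu\|^2-\delta^2}\Big\}.
$$
We take $B$ to be empty if $\delta>\|\mu\|$. Theorem 4.3 of Zhu et al. (arXiv version) claims that
$$
P(F^c)\ \ge\ \Pi:=P\big(\|X\|\le\log(n_1)/\sigma\big)\,P(A\cap B)\tag{Z}
$$
for all $n_1>N_1$, provided that
$$
tN_1+n_0>\sqrt{N_1}\log N_1\quad\text{and}\quad \frac{\sqrt{n_0}(r+n_0)}{\sigma\sqrt{N_1}}\le\log N_1 .
$$
For $t>0$, every large $N_1$ meets these conditions. Our results use the quantities
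$$
a=\frac{\sqrt{n_0}\|\mu\|}{\sigma},\qquad
b=\frac{r\sqrt{n_1}\|\mu\|}{\sigma},\qquad
\lambda=\frac{b\delta}{\|\mu\|}=\frac{r\sqrt{n_0}(r+n_0)}{\sigma^2}.
$$
The first two are the signal-to-noise ratios of the two samples. Only $b$ depends on $n_1$.

### 3.1 When augmentation provably helps

**Theorem 3.1.** *For every angular error and all $n_0,n_1\ge1$,*
$$
P(F)\le\left(\frac{3(a+\sqrt d)}{b}\right)^{d-1}.\tag{3}
$$
*If $\lambda\ge10(a+\sqrt d)$, then (Z) holds for every $n_1\ge1$.*

The proof is in Appendix A.1.

**Remark:** The bound (3) is of order $(r^2n_1)^{-(d-1)/2}$, so it improves with both the geodesic location $r$ and the sample size. The condition on $\lambda$ reads
$$
r(r+n_0)\ge10\,\sigma\big(\|\mu\|+\sigma\sqrt{d/n_0}\big),
$$
and holds for all large $n_0$. The event $F$ is the same for all angular errors, so the conclusion holds for all radii $\epsilon$ at once.

**Corollary 3.2.** *If $|\mu_1|=\dots=|\mu_d|\ge\epsilon$, both assertions of Theorem 3.1 hold for $\mathbb{PE}^{\infty,\epsilon}$, with $a+d$ in place of $a+\sqrt d$.*

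### 3.2 Why the corrections are needed

In this subsection $n_1\to\infty$ with the other parameters fixed, so $\Pi\to1$. For the $\ell_\infty$ error we assume $0<\epsilon<\|\mu\|_\infty$. At larger radii, (1) shows that every $f_\theta$ has error at least $1/2$.

**Proposition 3.3.** *Suppose two nonzero coordinates of $\mu$ differ in magnitude. Then $\liminf P(F)>0$ for $\mathbb{PE}^{\infty,\epsilon}$. Hence (Z) fails for all large $n_1$, whatever $n_0$, $r$ and $\sigma$ are.*

For the remaining cases, let $Z\sim N(0,I_k)$ and let $\omega_q$ be the volume of the unit $\ell_q$ ball of $\mathbb R^k$. Define $\lambda_1,\lambda_2>0$ by
$$
\lambda_q^k=\frac{\omega_q}{\omega_2}\cdot\frac{\mathbb E(a+g)_+^k}{\mathbb Eg_+^k}\cdot\mathbb E\|Z\|_q^k .
$$

**Proposition 3.4.** *The quantity $n_1^{k/2}(1-\Pi)$ has a positive finite limit. Moreover:*

1. *For an angular error, $P(F)/(1-\Pi)\to(\lambda_2/\lambda)^k$.*
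2. *Suppose $\mu$ has exactly $j$ nonzero coordinates, all of one magnitude. For $\mathbb{PE}^{\infty,\epsilon}$, the same ratio tends to $(\lambda_2/\lambda)^k$ if $j=d$, to $(\lambda_1/\lambda)^k$ if $j=1$, and to $\infty$ otherwise.*
3. *$\lambda_2=2\big(\mathbb E(a+g)_+^k\big)^{1/k}>(a+\sqrt d)/3$.*

**Remark:** The exponent in (3) is thus optimal. For angular errors, (Z) holds for all large $n_1$ if $\lambda>\lambda_2$ and fails for all large $n_1$ if $\lambda<\lambda_2$. In particular, Theorem 3.1 becomes false if the constant $10$ is replaced by $1/3$.

**A counterexample to both readings.** Take
$$
d=2,\qquad\mu=(2,1),\qquad\sigma=\epsilon=n_0=1,\qquad r=t=1/3.
$$
This choice satisfies both $r=1-2t$ and the convention $t=r$ of the original proof. For the $\ell_\infty$ error, Proposition 3.3 applies: the limiting classifier $f_\mu$ has error $Q(2/\sqrt5)$, while $f_{(1,0)}$ has the smaller error $Q(1)$. For the error (2), we have $\lambda=4/9$ and $\lambda_2\ge2a=2\sqrt5$. So $P(F)$ is eventually more than ten times what (Z) allows.

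**Gaps in the original argument.** Its Step 1 treats the upper bound (2) as the $\ell_\infty$ error. Its Step 3 requires the augmented sample mean to lie within $t\log(n_1)/n_1$ of its expectation. That event has probability $P\big(\|X\|\le t\log(n_1)/(\sigma\sqrt{n_1})\big)$, which tends to zero, whereas the corresponding factor of $\Pi$ tends to one.

## 4 Conclusion and Future Work

A direct comparison of cotangents proves the angular form of the guarantee at the optimal rate. It also recovers the published probability under a condition that is necessary up to a constant. The $\ell_\infty$ form needs an assumption on the shape of $\mu$ as well. These findings concern the averaging classifier and do not bear on the experiments of Zhu et al.

Outside the range of Theorem 3.1 and Corollary 3.2, we have not decided (Z) for moderate $n_1$, at the thresholds $\lambda=\lambda_q$, or for $\ell_\infty$ radii $\epsilon\ge\|\mu\|_\infty$. A natural next step is a finite-sample $\ell_\infty$ guarantee for general $\mu$ with the soft-thresholded estimator.

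## References

- A. N. Bhagoji, D. Cullina, and P. Mittal. Lower bounds on adversarial robustness from optimal transport. *NeurIPS*, 2019.
- Y. Carmon, A. Raghunathan, L. Schmidt, P. Liang, and J. C. Duchi. Unlabeled data improves adversarial robustness. *NeurIPS*, 2019. arXiv:1905.13736.
- C. Dan, Y. Wei, and P. Ravikumar. Sharp statistical guarantees for adversarially robust Gaussian classification. *ICML*, 2020. arXiv:2006.16384.
- Z. Deng, L. Zhang, A. Ghorbani, and J. Zou. Improving adversarial robustness via unlabeled out-of-domain data. *AISTATS*, 2021. arXiv:2006.08476.
- E. Dobriban, H. Hassani, D. Hong, and A. Robey. Provable tradeoffs in adversarially robust classification. arXiv:2006.05161, 2020.
- R. J. McCann. A convexity principle for interacting gases. *Advances in Mathematics*, 128:153–179, 1997.
- Y. Min, L. Chen, and A. Karbasi. The curious case of adversarially robust models: More data can help, double descend, or hurt generalization. arXiv:2002.11080, 2020.
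- L. Schmidt, S. Santurkar, D. Tsipras, K. Talwar, and A. Mądry. Adversarially robust generalization requires more data. *NeurIPS*, 2018. arXiv:1804.11285.
- C. Szegedy, W. Zaremba, I. Sutskever, J. Bruna, D. Erhan, I. Goodfellow, and R. Fergus. Intriguing properties of neural networks. *ICLR*, 2014.
- J. Zhu, J. Qiu, A. Guha, Z. Yang, X. Nguyen, B. Li, and D. Zhao. Interpolation for robust learning: Data augmentation on Wasserstein geodesics. *ICML*, PMLR 202:43129–43157, 2023. arXiv:2302.02092.

# Appendix

## A Theoretical results

### A.1 Improvement for angular errors (Theorem 3.1)

Split the normalized sums along $e$ and $e^\perp$:
$$
U=\frac{\sum_iY_iX_i}{\sigma\sqrt{n_0}}=ue+G,\qquad
V=\frac{\sum_i\tilde Y_i\tilde X_i}{\sigma\sqrt{n_1}}=ve+H.
$$
Here $u\sim N(a,1)$, $v\sim N(b,1)$, the vectors $G,H$ are standard Gaussian in $e^\perp\cong\mathbb R^k$, and all four are independent. The two estimators are positive multiples of $U$ and $W=\rho U+V$, where $\rho=\sqrt{n_0/n_1}$.

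**Step 1: The weights cancel.** Almost surely, $F$ is the event $\cot\angle W<\cot\angle U$, that is,
$$
(\rho u+v)\|G\|<u\|\rho G+H\|.
$$
By the triangle inequality, $F$ implies
$$
v\|G\|<u\big(\|\rho G+H\|-\|\rho G\|\big)\le|u|\,\|H\|.
$$

**Step 2: A Gaussian integral.** Let $\tau>0$. If $\|x\|<\tau\|y\|$, then $\|y\|^2/2\ge\|x\|^2/(4\tau^2)+\|y\|^2/4$. Hence
$$
P(\|G\|<\tau\|H\|)\le(2\pi)^{-k}\iint_{\mathbb R^k\times\mathbb R^k}\exp\left(-\frac{\|x\|^2}{4\tau^2}-\frac{\|y\|^2}{4}\right)dx\,dy=(2\tau)^k.
$$

**Step 3: Averaging.** Define $w\in[0,1]$ by $w^k=P\big(v\|G\|<|u|\|H\|\ \big|\ u,v\big)$. Then $vw\le2|u|$, by Step 2 if $v>0$ and trivially otherwise. Therefore
$$
bw\le2|u|+|v-b|\le2a+2|u-a|+|v-b|.
$$
Both $u-a$ and $v-b$ are standard normal, and $\mathbb E|g|^k\le(1\cdot3\cdots(2k-1))^{1/2}\le k^{k/2}$ by Cauchy–Schwarz and AM–GM. Taking $L^k$ norms gives
$$
b\,P(F)^{1/k}\le b\,(\mathbb Ew^k)^{1/k}\le2a+3\sqrt k.\tag{4}
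$$
This proves (3).

**Step 4: The published probability.** Put $s=\delta/\|\mu\|=\lambda/b$. If $s>1$, then $\Pi=0$. Otherwise $B^c=\{\angle X<\arcsin s\}$. The angle $\angle X$ has density proportional to $\sin^{k-1}\varphi$ on $[0,\pi]$, with normalizing integral at most $\pi$. Thus
$$
1-\Pi\ge P(B^c)\ge\frac1\pi\int_0^{\arcsin s}\sin^{k-1}\varphi\,\cos\varphi\,d\varphi=\frac{s^k}{k\pi}\ge\left(\frac{\lambda}{\pi b}\right)^k.
$$
Since $3\pi<10$, this exceeds the bound (3) when $\lambda\ge10(a+\sqrt d)$. ∎

### A.2 Means with equal magnitudes (Corollary 3.2)

We keep the notation of A.1 from here on. By (1), the $\ell_\infty$ error is a strictly decreasing function of
$$
M(\theta)=\frac{\mu^\top\theta-\epsilon\|\theta\|_1}{\|\theta\|}.
$$
Let $\alpha$ be the common value of the $|\mu_i|$. Since $\mu^\top\theta\le\alpha\|\theta\|_1$, we have
$$
M(\theta)\le(1-\epsilon/\alpha)\|\mu\|\cos\angle\theta,
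$$
with equality on the orthant containing $\mu$. Failure therefore requires that $\angle W>\angle U$ or that $W$ lies outside this orthant.

Now $W\sim N\big((\rho a+b)e,(1+\rho^2)I\big)$ and $a\ge\rho b$. So each coordinate of $W$ has the wrong sign with probability at most $Q(b/\sqrt d)$. Markov's inequality with $\mathbb E|g|^k\le d^{k/2}$ gives
$$
d\,Q(b/\sqrt d)\le\frac d2\left(\frac db\right)^k\le\left(\frac{3d}{2b}\right)^k.
$$
Combining this with (4) and $2\sqrt k\le d$, we get
$$
b\,P(F)^{1/k}\le2a+3\sqrt k+3d/2\le3(a+d).
$$
Step 4 of A.1 then gives (Z) when $\lambda\ge10(a+d)$. ∎

### A.3 Failure for unequal magnitudes (Proposition 3.3)

Let $m_i=\operatorname{sign}(\mu_i)(|\mu_i|-\epsilon)_+$. Then $m\ne0$ and $\|\mu-m\|_\infty\le\epsilon$, so
$$
\mu^\top\theta-\epsilon\|\theta\|_1\le m^\top\theta\le\|m\|\,\|\theta\|,
$$
with equality throughout at $\theta=m$. Hence $M$ is maximized exactly on the positive multiples of $m$. The vector $\mu$ is such a multiple if and only if its nonzero coordinates have one magnitude. Under our hypothesis, the open set $\{\theta\ne0:M(\theta)>M(e)\}$ is therefore nonempty.

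Put $h=v-b$. The law of $(u,h,G,H)$ does not depend on $n_1$, so we may hold these variables fixed as $n_1\to\infty$. Then $W/b\to e$, and Fatou's lemma gives
$$
\liminf P(F)\ge P\big(M(U)>M(e)\big).
$$
The right side is positive because $U$ has an everywhere positive density. ∎

### A.4 The exact thresholds (Proposition 3.4)

**Step 1: The published probability.** The events $\|X\|>\log n_1$, $\|X\|>\log(n_1)/\sigma$ and $\|X\|<\delta$ each have probability $O(b^{-d})$. So $1-\Pi=P(B^c)+o(b^{-k})$. Writing $X=ge+Z$ with $Z\in e^\perp$, we have $B^c=\{\|Z\|<g\tan\arcsin(\lambda/b)\}$ for large $b$. Substituting $Z=x/b$ and using dominated convergence gives
$$
b^k(1-\Pi)\to(2\pi)^{-k/2}\,\omega_2\,\lambda^k\,\mathbb Eg_+^k.\tag{5}
$$

**Step 2: The error near $e$.** Let $\Delta(\theta)=1-\cos\angle\theta$ in part 1, and $\Delta(\theta)=M(e)-M(\theta)$ in part 2. Then $F=\{\Delta(U)<\Delta(W)\}$. The function $\Delta$ is continuous, invariant under positive scaling, and positive off the ray of $e$ (by A.3 in part 2). In part 2, for small $z\in e^\perp$,
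$$
M(e+z)=\frac{\|m\|-\epsilon\sum_{i:\mu_i=0}|z_i|}{\sqrt{1+\|z\|^2}}.
$$
Thus in both parts $\Delta(e+z)=cD(z)^\nu+o(\|z\|^\nu)$ for some $c>0$, where:

- $\nu=2$ and $D(z)=\|z\|$, in part 1 and when $j=d$;
- $\nu=1$ and $D(z)=\sum_{i:\mu_i=0}|z_i|$, when $j<d$.

For $j=1$, $D$ is the $\ell_1$ norm on $e^\perp$. For $1<j<d$, it is a nonzero seminorm that vanishes on a line in $e^\perp$, so $\{D<1\}$ has infinite volume.

**Step 3: Rescaling.** Substituting $G=x/b$, and taking the expectation over $(u,h,H)$,
$$
b^kP(F)=(2\pi)^{-k/2}\,\mathbb E\int_{e^\perp}\mathbf 1_F\,\exp\left(-\frac{\|x\|^2}{2b^2}\right)dx.
$$
Fix $(x,u,h,H)$. For large $b$, the vector $W$ is a positive multiple of $e+(H+o(1))/b$, so $b^\nu\Delta(W)\to cD(H)^\nu$. Also, $b^\nu\Delta(U)$ tends to $cD(x/u)^\nu$ if $u>0$ and to $\infty$ if $u<0$. The integrand therefore converges almost everywhere to $\mathbf 1\{D(x)<uD(H)\}$. We claim that
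$$
b^kP(F)\to(2\pi)^{-k/2}\operatorname{vol}\{D<1\}\;\mathbb Eu_+^k\;\mathbb ED(H)^k.\tag{6}
$$
For $1<j<d$ the right side is infinite, and Fatou's lemma proves the claim.

**Step 4: Domination.** In the other cases $D$ is a norm. By Step 2 and compactness of the sphere, $\Delta(\theta)$ lies between two positive multiples of $(\angle\theta)^\nu$. So $F$ implies $\angle U\le C\angle W$, with $C$ independent of $n_1$.

We also have $\angle W\le\pi\|W-be\|/b$. Indeed, $\|W-be\|$ is at least $b\sin\angle W$ when $\angle W\le\pi/2$, and at least $b$ otherwise. For $n_1\ge n_0$, the event $F$ therefore implies
$$
b\|G\|=b\|U\|\sin\angle U\le C\pi\|U\|\,\|W-be\|\le C\pi\big(|u|+|h|+\|G\|+\|H\|\big)^2.
$$
The right side has finite moments of all orders, so $P(F,\ \|G\|>1)=o(b^{-k})$. On $\|G\|\le1$, the integrand of Step 3 is at most the indicator of
$$
\|x\|\le C\pi(|u|+|h|+1+\|H\|)^2,
$$
which is integrable. Dominated convergence proves (6). Dividing (6) by (5) proves parts 1 and 2.

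**Step 5: The value of $\lambda_2$.** The duplication formula for the Gamma function gives
$$
\mathbb E\|Z\|^k=\frac{2^{k/2}\Gamma(k)}{\Gamma(k/2)}=2^k\,\mathbb Eg_+^k.
$$
Hence $\lambda_2=2(\mathbb E(a+g)_+^k)^{1/k}$, which is at least $2a$ by Jensen's inequality. Since $(a+g)_+\ge g_+$, the definition of $\lambda_2$ also gives
$$
\lambda_2\ge\mathbb E\|Z\|\ge\mathbb E\|Z\|_1/\sqrt k=\sqrt{2k/\pi}>\sqrt d/2.
$$
Together these yield $a+\sqrt d<3\lambda_2$. ∎

### A.5 Boundary cases

Both statements below apply to the angular errors and to $\mathbb{PE}^{\infty,\epsilon}$.

**If $d=1$, then (Z) is true.** The error depends only on the sign of $\theta$. So $F$ forces $u>0>\rho u+v$, and hence $v<0$. This gives $P(F)\le1/2$, while $\Pi\le P(B)\le1/2$.

**If $d\ge2$ and $r=0$, then (Z) fails for large $n_1$.** Here $V\sim N(0,I_d)$, and $W\to V$ in the coupling of A.3. Fatou's lemma gives $\liminf P(F)\ge P\big(\mathbb{PE}(f_V)>\mathbb{PE}(f_U)\big)$. The last event contains a neighborhood of $(U,V)=(e,-e)$, so it has positive probability, whereas $\Pi\to1$.
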